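# A Solver for Large Quadratic Programming Tasks with Nearly Minimal Access to the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many columns of the Hessian must be read to solve a convex quadratic programming (QP) task over one or two simplices when the diagonal is known. Let $d$ be the smallest number such that the task restricted to any feasible subset of its $m$ variables has an $\varepsilon$-optimal solution with at most $d$ non-zero entries. We propose a randomized solver which always returns a certified $\varepsilon$-optimal solution and reads $O(dL^3\ln m)$ columns in expectation, where $L$ is logarithmic in the ratio of the largest diagonal entry to $\varepsilon$. Any solver which always certifies its answer must read at least $d-3$ columns on one of the restricted tasks. The upper bound needs no assumption on rank or conditioning, and it extends to variables with a common upper bound. The results count access to the Hessian, not arithmetic operations.

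## 1 Introduction

Training of Support Vector Machines (SVM), data description and sparse density estimation lead to QP tasks whose Hessian $H$ is a kernel matrix too large to be stored. Each column of $H$ costs $m$ kernel evaluations. A solution with $s$ support vectors can be verified from $s$ columns [4]. We ask whether a solution can be *found* at a comparable cost.

The classical solvers are due to Gilbert [14] and to Mitchell, Demyanov and Malozemov [17]. Franc and Hlaváč [12] put them into a common framework for the generalized minimal norm problem (MNP) and nearest point problem (NPP). Their stated aim was to minimize the access to $H$. They observed that their solvers often request only a few columns, those of the non-zero variables, and they based their cache on this observation.

Three kinds of guarantees are known. Gilbert's method reads $O(D^2/\varepsilon)$ columns, where $D^2$ bounds the diagonal of $H$. Clarkson [8] and Gärtner and Jaggi [13] showed that this matches the sparsity attainable in the worst case. Pivoted Cholesky factorization, applied to SVM's by Fine and Scheinberg [11], reads few columns if all of $H$ has nearly low rank. Finally, the sampling method of Clarkson [7], applied to SVM's by Balcázar, Dai and Watanabe [1], is governed by the largest number $d_0$ of support vectors over all subsets of the data. It finds an exact solution after verifying $O(d_0\ln m)$ candidates, which costs $O(d_0^2\ln m)$ columns. Access to the kernel matrix in other learning problems is studied in [5, 10].

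We show that the dependence on the number of support vectors can be made linear, at a price polylogarithmic in the precision. Let $d_\varepsilon$ be the analogue of $d_0$ for $\varepsilon$-optimal solutions, and let $L=2+\ln(D^2/\varepsilon)$. The proposed solver reads

$$O(d_\varepsilon L^3\ln m)$$

columns in expectation, without knowing $d_\varepsilon$ (Theorem 1). For the generalized MNP and NPP we have $d_\varepsilon=O(D^2/\varepsilon)$, $d_\varepsilon\le\operatorname{rank}H+2$ and $d_\varepsilon\le d_0$. Up to logarithmic factors, one solver thus attains the bounds in terms of precision and rank, and the square root of the sampling bound. Moreover, on every class of these tasks closed under deleting variables, no solver which always certifies its answer is better in the worst case by more than these factors (Corollary 1). We know of no earlier solver with this property. The MNP solver of [12] can read $\Omega(1/\varepsilon)$ columns when $d_\varepsilon\le3$ (Proposition 2).

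The solver minimizes the Nyström approximation [19] of the criterion, and the minimizer determines the probabilities with which the next column is drawn. Drawing columns according to their residuals comes from adaptive sampling [9] and randomly pivoted Cholesky factorization [6]. Those methods approximate the whole matrix, whereas we weight the residuals by the current solution. The analysis has two main parts. First, sparse solutions of all sub-tasks force a Gaussian perturbation of the task to have few degrees of freedom, in the sense of [16, 18]. Second, the degrees of freedom bound a relative entropy which grows as columns are read.

Section 2 defines the tasks and Section 3 describes the solver. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 concludes the paper.

## 2 Quadratic Programming Tasks and Their Sub-tasks

Let $H\in\mathbb R^{m\times m}$, $m\ge3$, be symmetric positive semidefinite and let $c\in\mathbb R^m$. Let $\{1,\dots,m\}$ be partitioned into one or two blocks $\mathcal I_l$, and let $C\in(0,\infty]$. The task is to minimize

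$$Q(\alpha)=\tfrac12\langle\alpha,H\alpha\rangle+\langle c,\alpha\rangle$$

over the non-empty set

$$\mathcal A=\Big\{\alpha\in\mathbb R^m:\ \sum_{i\in\mathcal I_l}\alpha_i=1\text{ for each block},\ \ 0\le\alpha_i\le C\Big\}.$$

For $C=\infty$, where we put $1/C=0$, one block gives the generalized MNP of [12] and two blocks give the generalized NPP. A finite $C$ covers the soft margin SVM in its reduced convex hull form [3].

We fix a minimizer $\alpha^*$ and write $Q^*=Q(\alpha^*)$. The precision is $\varepsilon>0$. Let $D$ satisfy $D^2\ge\varepsilon$ and $D^2\ge H_{ii}$ for all $i$, and let $L=2+\ln(D^2/\varepsilon)$.

A *sub-task* is the minimization of $Q$ over a non-empty face $\mathcal F$ of $\mathcal A$, obtained by fixing some variables at their bounds. For $C=\infty$ this is the task on a subset of the data. Define

$$\operatorname{sp}_\varepsilon(\mathcal F)=\min\Big\{|\operatorname{supp}\gamma|:\ \gamma\in\mathcal F,\ Q(\gamma)\le\min_{\mathcal F}Q+\varepsilon\Big\},\qquad d_\varepsilon=\max_{\mathcal F}\operatorname{sp}_\varepsilon(\mathcal F).$$

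The constraints imply $d_\varepsilon\ge\max\{1,1/C\}$.

A solver is given $\mathcal A$, $c$, $\varepsilon$ and the diagonal of $H$. It may read columns of $H$, and it computes exactly with real numbers. It is *certifying* if, for every task and every outcome of its random choices, it returns $\alpha\in\mathcal A$ and a number $Q_{LB}$ such that

$$Q_{LB}\le Q^*,\qquad Q(\alpha)-Q_{LB}\le\varepsilon. \tag{1}$$

This is the form of the first stopping condition in [12].

For the analysis we write $H=X^TX$, where $X$ has columns $x_i\in\mathbb R^m$ with $\|x_i\|\le D$. Put $w=X\alpha^*$, $f=H\alpha^*+c$ and $s(\alpha)=\langle f,\alpha-\alpha^*\rangle$. The function $s$ is affine and non-negative on $\mathcal A$, and

$$Q(\alpha)-Q^*=\tfrac12\|X\alpha-w\|^2+s(\alpha). \tag{2}$$

## 3 Algorithm

### 3.1 Auxiliary Tasks

Suppose that the columns with indices in $S$ have been read. Let $P$ be the orthogonal projector onto the span of $\{x_i:i\in S\}$. These columns and the diagonal determine the Nyström approximation and its residuals,

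$$H_S=H_{:,S}\,(H_{S,S})^{+}\,H_{S,:}=X^TPX,\qquad \rho_i=\sqrt{[H-H_S]_{ii}}=\|(I-P)x_i\|.$$

If $\rho_i=0$ then the $i$-th columns of $H$ and $H_S$ coincide. If $\rho_i>0$ we write $b_i=(I-P)x_i/\rho_i$.

The auxiliary task keeps the set $\mathcal A$ and replaces the criterion by

$$Q_S(\alpha)=\tfrac12\langle\alpha,H_S\alpha\rangle+\langle c,\alpha\rangle=Q(\alpha)-\tfrac12\|(I-P)X\alpha\|^2. \tag{3}$$

The value $Q_S(\alpha)$ does not decrease when $S$ grows.

### 3.2 Stopping Conditions

By the triangle inequality,

$$Q_S(\alpha)\le Q(\alpha)\le Q_S(\alpha)+\tfrac12\langle\rho,\alpha\rangle^2,\qquad\alpha\in\mathcal A. \tag{4}$$

Hence $Q_{LB}=\min_{\mathcal A}Q_S$ is a lower bound on $Q^*$. A minimizer $\alpha$ of $Q_S$ satisfies (1) as soon as $\langle\rho,\alpha\rangle^2\le2\varepsilon$.

We also test (1) for averages of such minimizers. An average may have many non-zero entries, so it is rounded first. The rounding is a random walk in a subspace, a technique taken from [15, 2].

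**Lemma 1.** *Given $S$, a vector $\beta\in\mathcal A$ and an integer $n\ge1$, one can generate, without reading further columns, a random $\beta'\in\mathcal A$ such that*

$$\mathbb E\,Q(\beta')\le Q(\beta)+\langle\rho,\beta\rangle^2/n$$

*and $\rho_i\beta'_i>0$ holds for at most $n+2|S|+6+2/C$ indices.*

*Proof.* Fix $\theta=\langle\rho,\beta\rangle/n$. The entries with $\rho_i=0$ are never changed. We describe the others by $\xi_i=\rho_i\beta_i$. Let $F$ be the set of indices with $0<\xi_i<\min\{\theta,C\rho_i\}$. While $|F|>2|S|+6$, we make the following move.

Consider the changes of $\xi$ which are supported on $F$ and preserve $PX\beta$ (equivalently $H_S\beta$), the block sums and $\sum_i\xi_i$. They form a subspace of dimension $q\ge|F|-|S|-3\ge|F|/2$. Let $v_1,\dots,v_q$ be an orthonormal basis of it. Let $\lambda_j^\pm>0$ be the longest steps along $\pm v_j$ which keep each $\xi_i$, $i\in F$, in $[0,\min\{\theta,C\rho_i\}]$. Choose $j$ with probability $\lambda/(\lambda_j^+\lambda_j^-)$, where $\lambda$ is the normalizing constant. Move by $\lambda_j^+v_j$ with probability $\lambda_j^-/(\lambda_j^++\lambda_j^-)$, and by $-\lambda_j^-v_j$ otherwise.

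The increment $\Delta\xi$ has mean zero and covariance $\lambda\sum_jv_jv_j^T\preceq\lambda I_F$. The vector $X\beta$ changes by $\sum_{i\in F}\Delta\xi_i\,b_i$. The expected squared norm of this change is at most $\lambda|F|\le2\lambda q=2\,\mathbb E\|\Delta\xi\|^2$.

Each move shrinks $F$, so the walk ends at some $\beta'\in\mathcal A$ with $\mathbb E\beta'=\beta$. A coordinate which moves stays in $[0,\theta]$, so its variance is at most $\theta$ times its initial value. Orthogonality of martingale increments gives

$$\mathbb E\,Q(\beta')-Q(\beta)=\tfrac12\mathbb E\|X(\beta'-\beta)\|^2\le\mathbb E\|\xi'-\xi\|^2\le\theta\langle\rho,\beta\rangle .$$

At the end, a positive $\xi'_i$ has $i\in F$, or $\xi'_i\ge\theta$, or $\beta'_i=C$. These cases cover at most $2|S|+6$, $n$ and $2/C$ indices, respectively. ∎

### 3.3 The Solver

**Algorithm 1: Sampling columns from the auxiliary solution**

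1. Initialization. Set $S=\emptyset$ and $n=1+\lceil2/C\rceil$.
2. Repeat the following *round*.

   (a) Make $3n$ *steps*. In each step compute
   $$\alpha\in\operatorname*{argmin}_{\mathcal A}Q_S,\qquad Q_{LB}=Q_S(\alpha),\qquad R=\langle\rho,\alpha\rangle .$$
   If $R^2\le2\varepsilon$, return $\alpha$ and $Q_{LB}$. Otherwise draw $i$ with probability $\alpha_i\rho_i/R$, read the $i$-th column and add $i$ to $S$. Call the step *short* if $R^2\le n\varepsilon/56$.

   (b) If at least $2n$ steps of this round were short, let $\beta$ be the average of the vectors $\alpha$ from its short steps number $n+1,\dots,2n$. Round $\beta$ to $\beta'$ by Lemma 1. Read the columns with $\rho_i\beta'_i>0$, without adding them to $S$, and compute $Q(\beta')$. If $Q(\beta')-Q_{LB}\le\varepsilon$, return $\beta'$ and $Q_{LB}$.

   (c) Double $n$.

Any minimizer may be taken in 2(a).

**Theorem 1.** *Algorithm 1 is certifying. On every task of Section 2 it reads $O(d_\varepsilon L^3\ln m)$ columns in expectation. The implied constant is absolute.*

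The first claim is immediate. Each draw adds a new index to $S$, so the algorithm stops after at most $m$ draws, and both exits satisfy (1) by (4). The second claim is proved in Section 4.

### 3.4 Implementation

The matrix $H_S$ is stored as an $m\times|S|$ Cholesky factor. A new column updates this factor and $\rho$ in $O(m|S|)$ operations. The auxiliary task is a convex QP task with a factored Hessian of rank $|S|$, for which interior point methods are available [11]. It is solved without any access to $H$. The solver therefore saves kernel evaluations at the price of more memory and more arithmetic per column than the methods of [12].

## 4 Number of Requested Columns

### 4.1 Perturbed Tasks

For $g\in\mathbb R^m$, let $\alpha(g)$ minimize $Q(\alpha)-\langle g,X\alpha\rangle$ over $\mathcal A$. Put

$$p(g)=X\alpha(g)-w,\qquad \Phi(g)=\max_{\alpha\in\mathcal A}\Big[\langle g,X\alpha-w\rangle-\tfrac12\|X\alpha-w\|^2-s(\alpha)\Big].$$

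The function $\Phi$ is the conjugate of a 1-strongly convex function of $X\alpha-w$. Hence $\Phi$ is convex, $p=\nabla\Phi$ is 1-Lipschitz, and $p(0)=0$. Almost everywhere the Jacobian $p'$ is symmetric with eigenvalues in $[0,1]$.

By the optimality condition, $\alpha(g)$ maximizes over $\mathcal A$ the affine function

$$\beta\mapsto\langle g-p(g),X\beta-w\rangle-s(\beta). \tag{5}$$

Denote the maximum by $h(g)$. The choice $\beta=\alpha^*$ shows that $h\ge0$. Substituting $\beta=\alpha(g)$ gives

$$\langle g,p\rangle=\|p\|^2+s(\alpha(g))+h,\qquad\Phi=\tfrac12\|p\|^2+h. \tag{6}$$

Let $\mathcal N_\tau$ be the distribution $N(0,\tau^2I)$ and let $g\sim\mathcal N_\tau$. The *degrees of freedom* at the noise level $\tau$ are

$$\kappa(\tau)=\mathbb E\operatorname{tr}p'(g)=\tau^{-2}\,\mathbb E\langle g,p(g)\rangle .$$

The second equality is Gaussian integration by parts [18]. For positive definite $H$, $\kappa(\tau)$ is the expected dimension of the smallest face containing $\alpha(g)$, cf. [16]. It is then at most the expected number of support vectors of the perturbed task. The perturbation is used only in the analysis.

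**Theorem 2.** *Let $k\ge(1+2/C)\ln m$ satisfy*

$$\kappa(\tau)\le\max\{k,\ 2L\varepsilon/\tau^2\}\qquad\text{for all }\tau\in[\varepsilon/D,\,D]. \tag{7}$$

*Then Algorithm 1 reads $O(kL^2)$ columns in expectation.*

The next lemma shows that $k=208\,Ld_\varepsilon\ln m$ is admissible. Theorem 1 therefore follows from Theorem 2.

**Lemma 2.** *For all $\tau\ge\varepsilon/D$ we have $\kappa(\tau)\le L\varepsilon/\tau^2+104\,Ld_\varepsilon\ln m$.*

*Proof.* Write $d=d_\varepsilon$ and $\lambda=1/L\le\frac12$. Fix $g$ and put $\alpha=\alpha(g)$. Let $\mathcal F$ be the smallest face containing $\alpha$. Choose an $\varepsilon$-optimal solution $\gamma$ of the *unperturbed* sub-task on $\mathcal F$ with at most $d$ non-zero entries, and put $q=X\gamma-w$.

The function (5) attains its maximum at a relatively interior point of $\mathcal F$, so it is constant on $\mathcal F$. Thus

$$h=\langle g-p,q\rangle-s(\gamma).$$

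Expanding the inequality $Q(\gamma+\lambda(\alpha-\gamma))\ge Q(\gamma)-\varepsilon$ by (2) gives

$$\langle q,p-q\rangle+s(\alpha)-s(\gamma)+\tfrac\lambda2\|p-q\|^2\ge-L\varepsilon .$$

We combine these two relations with (6), using $s(\gamma)\ge0$ and $\|p\|^2\le2\Phi$:

$$\begin{aligned}
2\Phi-\langle g,p\rangle=h-s(\alpha)&\le\langle g,q\rangle-\|q\|^2+\lambda\|p\|^2+\lambda\|q\|^2+L\varepsilon\\
&\le\langle g,q\rangle-\tfrac12\|q\|^2+2\lambda\Phi+L\varepsilon .
\end{aligned} \tag{8}$$

The vector $q$ lies in a subspace spanned by $w$ and $d$ of the vectors $x_i$. There are at most $m^d$ such subspaces. With $\Pi$ ranging over their projectors,

$$\langle g,q\rangle-\tfrac12\|q\|^2\le\tfrac12\max_\Pi\|\Pi g\|^2 .$$

Each projector satisfies $\mathbb E\exp(\|\Pi g\|^2/4\tau^2)\le2^{(d+1)/2}$. Jensen's inequality then gives $\mathbb E\max_\Pi\|\Pi g\|^2\le8\tau^2d\ln m$.

Let $\varphi(\tau)=\mathbb E\,\Phi(g)$ for $g\sim\mathcal N_\tau$. This function is convex and non-negative, and $\tau\varphi'(\tau)=\tau^2\kappa(\tau)$. The expectation of (8) yields

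$$(2-2\lambda)\varphi(\tau)-\tau\varphi'(\tau)\le L\varepsilon+4\tau^2d\ln m. \tag{9}$$

For $\tau\ge D$, the standard bound on the maximum of $m$ Gaussian variables gives

$$\varphi(\tau)\le\mathbb E\max_{\alpha\in\mathcal A}\langle g,X\alpha\rangle\le2\tau D\sqrt{2\ln m}\le3\tau^2\ln m .$$

Now let $\varepsilon/D\le\tau\le D$. After multiplication by $\tau^{2\lambda-3}$, the left side of (9) is the derivative of $-\tau^{2\lambda-2}\varphi(\tau)$. We integrate from $\tau$ to $D$ and use $(D/\tau)^{2\lambda}\le e^2$:

$$\varphi(\tau)\le L\varepsilon+\tau^2\Big(\frac D\tau\Big)^{2\lambda}\big(3\ln m+2Ld\ln m\big)\le L\varepsilon+26\,\tau^2Ld\ln m .$$

The last bound thus holds for all $\tau\ge\varepsilon/D$. Finally, convexity gives $\tau^2\kappa(\tau)=\tau\varphi'(\tau)\le\varphi(2\tau)$. ∎

### 4.2 A Convex Set of Large Gaussian Measure

We turn to the proof of Theorem 2. Its first ingredient is that a Gaussian vector satisfies relaxed optimality conditions with a probability controlled by $\kappa$.

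**Lemma 3.** *Let $\varepsilon/D\le\tau\le D$, $k\ge(1+2/C)\ln m$ and $\kappa(\tau)\le k$. There are a set $B$ of at most $k$ indices, numbers $t_i$, and a closed convex set $U\subseteq\mathbb R^m$ with $\mathcal N_\tau(U)\ge e^{-10kL}$, such that all $u\in U$ and $\alpha\in\mathcal A$ satisfy*

$$\langle u,x_i\rangle\le t_i\qquad\text{for }i\notin B, \tag{10}$$

$$\sum_{i\notin B}\alpha_i\big(t_i-\langle u,x_i\rangle\big)\le s(\alpha)-\langle u,X\alpha-w\rangle+34k\tau^2. \tag{11}$$

*Proof.* For a given $g$ put $v=g-p(g)$. By (5), $\alpha(g)$ minimizes $\sum_i\beta_i(f_i-\langle v,x_i\rangle)$ over $\beta\in\mathcal A$. Let $\mu_l(g)$ be the $j$-th smallest of the numbers $f_i-\langle v,x_i\rangle$, $i\in\mathcal I_l$, where $j=\max\{1,\lceil1/C\rceil\}$. Put

$$\ell_i=f_i-\langle v,x_i\rangle-\mu_l(g)\quad(i\in\mathcal I_l),\qquad B(g)=\{i:\ell_i<0\}.$$

Then $|B(g)|\le2/C$. Optimality forces $\alpha_i(g)=0$ if $\ell_i>0$, and $\alpha_i(g)=C$ if $\ell_i<0$. Hence every $\alpha\in\mathcal A$ satisfies

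$$\sum_{i\notin B(g)}\alpha_i\ell_i\le\sum_i\big(\alpha_i-\alpha_i(g)\big)\ell_i=s(\alpha)-\langle v,X\alpha-w\rangle+h(g). \tag{12}$$

Let $\Omega$ be the set of $g$ with

$$\langle g,p\rangle\le8k\tau^2,\qquad\operatorname{tr}p'\le8k,\qquad\max_i|\langle g,x_i\rangle|\le8k\tau D .$$

The three quantities are non-negative. Their means are at most $k\tau^2$, $k$ and $\tau D\sqrt{2\ln(2m)}\le2k\tau D$. Markov's inequality gives $\mathcal N_\tau(\Omega)\ge\frac12$.

On $\Omega$, (6) yields $h\le8k\tau^2$ and $\|p\|\le3k\tau$. Therefore $|\mu_l(g)-\mu_l(0)|\le11k\tau D$. This range is covered by at most $23D/\tau$ intervals of length $k\tau^2$. The set $B(g)$ takes at most $(m+1)^{2/C}\le e^{2k}$ values. So there are $\Omega'\subseteq\Omega$, a set $B$ and numbers $\bar\mu_l$ such that

$$\mathcal N_\tau(\Omega')\ge\tfrac12\Big(\frac{\tau}{23D}\Big)^2e^{-2k},\qquad B(g)=B\ \text{ and }\ 0\le\mu_l(g)-\bar\mu_l\le k\tau^2\ \text{ on }\Omega'.$$

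Put $t_i=f_i-\bar\mu_l+3k\tau^2$ for $i\in\mathcal I_l$. Let $U$ be the set of all $u$ which satisfy (10) and, for every $\alpha\in\mathcal A$, (11). It is closed and convex.

Let $\delta=\tau/D$ and $T(g)=g-(1-\delta)p(g)$. For $g\in\Omega'$, the vector $u=T(g)=v+\delta p$ satisfies

$$|\langle u-v,x_i\rangle|\le3k\tau^2,\qquad|\langle u-v,X\alpha-w\rangle|\le12k\tau^2 .$$

It follows that $\ell_i\le t_i-\langle u,x_i\rangle\le\ell_i+7k\tau^2$. This proves (10). Together with (12) and $\sum_i\alpha_i\le2$ it proves (11), with the constant $14+12+8=34$. Thus $T(\Omega')\subseteq U$.

It remains to bound the measure of $T(\Omega')$. The map $T$ is Lipschitz and injective, because $p$ is 1-Lipschitz. Since $1-(1-\delta)y\ge\delta^y$ on $[0,1]$, we have $\det T'\ge\delta^{\operatorname{tr}p'}\ge\delta^{8k}$ almost everywhere on $\Omega'$. Since $\langle g,p\rangle\ge\|p\|^2$, we have $\|T(g)\|\le\|g\|$, so the Gaussian density at $T(g)$ is at least that at $g$. A change of variables gives

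$$\mathcal N_\tau(U)\ge\delta^{8k}\mathcal N_\tau(\Omega')\ge e^{-10k(1+\ln(D/\tau))}\ge e^{-10kL}.$$

∎

### 4.3 Progress in One Step

Consider a step of Algorithm 1 with the minimizer $\alpha$ and $R=\langle\rho,\alpha\rangle$. The following quantities are determined before the draw:

$$z=(I-P)w,\quad r=(I-P)X\alpha,\quad a=PX\alpha-w,\quad\Delta=Q^*-Q_S(\alpha),\quad G=\langle z,r\rangle .$$

We have $X\alpha-w=a+r$ and $\langle a,r\rangle=-G$. Hence (2) and (3) give

$$G=\Delta+\tfrac12\|a\|^2+s(\alpha). \tag{13}$$

Moreover $\Delta\ge Q^*-Q_S(\alpha^*)=\frac12\|z\|^2$, $\|a\|\ge\|z\|$ and $\|r\|\le R$. Therefore

$$\|z\|^2\le G\le\|z\|R. \tag{14}$$

Let $b=b_i$ be the direction of the drawn index, and let $z'$ be the new value of $z$. Conditionally on the past, $\mathbb E\,b=r/R$. Thus

$$\mathbb E\big[\|z\|^2-\|z'\|^2\big]=\mathbb E\langle z,b\rangle^2\ge G^2/R^2. \tag{15}$$

This progress is small when $R$ is large compared with $G$. Such steps are counted by a relative entropy instead.

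**Lemma 4.** *Let $k$ be as in Theorem 2 and let $\sigma_0=500\sqrt{kL\varepsilon}$. From any state of Algorithm 1, the expected number of subsequent draws with $R>\sigma_0$ is at most $8100\,kL^2$.*

*Proof.* We always have $R\le2D$. There are at most $L$ values $\sigma=2^j\sigma_0<2D$ with $j\ge0$. We fix one and show that the expected number of draws with $\sigma<R\le2\sigma$ is at most $8100\,kL$. Put

$$N=10kL,\qquad K=100N,\qquad\tau=\frac{\sigma}{340k}.$$

*Draws with $G>\sigma^2/K$.* The function

$$\psi(\zeta)=\int_0^\zeta\frac{4\sigma^2}{\max\{y,\sigma^2/K\}^2}\,dy$$

is increasing and concave, with values in $[0,8K]$. The quantity $\psi(\|z\|^2)$ never increases. In a draw of the present kind, (14) and (15) show that its expected decrease is at least $\psi'(\|z\|^2)G^2/R^2\ge1$. So there are at most $8K=8000\,kL$ such draws in expectation.

*Draws with $G\le\sigma^2/K$.* From $\sigma_0\le\sigma<2D$ we get $\tau^2\ge2L\varepsilon/k$ and $k\varepsilon\le D^2$, and then $\varepsilon/D\le\tau\le D$. By (7), Lemma 3 applies. Its sets $U$ and $B$ do not depend on the run of the algorithm.

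Let $\nu$ be the distribution $\mathcal N_\tau$ conditioned on $U$, and let $\bar u\in U$ be its mean. Then $\mathrm{KL}(\nu\,\|\,\mathcal N_\tau)\le N$. We use the variational inequality

$$\mathbb E_{\nu_1}F\le\mathrm{KL}(\nu_1\|\nu_2)+\ln\mathbb E_{\nu_2}e^F. \tag{16}$$

Applied to linear functions $F$, it gives $\|\bar u\|\le\tau\sqrt{2N}$. Define

$$\Psi(S)=\mathrm{KL}(P\nu\,\|\,P\mathcal N_\tau)+|S\cap B|,$$

where $P\nu$ denotes the image of $\nu$ under $P$. By the data processing inequality, $\Psi$ never decreases and $0\le\Psi\le N+k$.

Suppose that the index $i$ is drawn. Let $u\sim\nu$ and $\xi=\langle u,b_i\rangle/\tau$. By the chain rule, the first term of $\Psi$ increases by the mean relative entropy of the conditional law of $\xi$ given $Pu$ with respect to $N(0,1)$. Put $\omega=\sqrt{2/\pi}$.

If $i\notin B$, then (10) says that $\xi\le y$, where $y=(t_i-\langle Pu,x_i\rangle)/(\tau\rho_i)$ depends only on $Pu$. The conditional relative entropy is therefore at least $-\ln\Pr[N(0,1)\le y]$. This is a convex function of $y$, and its tangent at zero is $\ln2-\omega y$. Averaging over $u$ gives

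$$\Psi(S\cup\{i\})-\Psi(S)\ge\frac23-\frac\omega\tau\Big(\langle\bar u,b_i\rangle+\frac{t_i-\langle\bar u,x_i\rangle}{\rho_i}\Big).$$

If $i\in B$, the second term of $\Psi$ increases by one. Inequality (16) with $F=-\omega\xi$, together with $1-\omega^2/2\ge\frac23$, gives

$$\Psi(S\cup\{i\})-\Psi(S)\ge\frac23-\frac\omega\tau\langle\bar u,b_i\rangle .$$

We average these bounds with the probabilities $\alpha_i\rho_i/R$. The indices $i\notin B$ with $\rho_i=0$ may be included in the resulting sum, because their terms are non-negative by (10). The expected increase of $\Psi$ is thus at least

$$\begin{aligned}
\frac23-\frac\omega{\tau R}\Big(\langle\bar u,r\rangle+\sum_{i\notin B}\alpha_i\big(t_i-\langle\bar u,x_i\rangle\big)\Big)
&\ge\frac23-\frac\omega{\tau R}\Big(s(\alpha)-\langle\bar u,a\rangle+34k\tau^2\Big)\\
&\ge\frac23-\frac G{\tau R}-\frac{2\sqrt{NG}}R-\frac{34k\tau}R .
\end{aligned}$$

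The first inequality is (11). The second uses $s(\alpha)\le G$ and $\|a\|^2\le2G$, which follow from (13).

For $R>\sigma$ and $G\le\sigma^2/K$, the three subtracted terms are at most $0.17$, $0.2$ and $0.1$. The expected increase then exceeds $\frac16$. So there are at most $6(N+k)\le63\,kL$ such draws in expectation. Adding the two counts completes the proof. ∎

### 4.4 Averaging the Short Steps

**Lemma 5.** *Consider a round with parameter $n$, started from any state. The probability that the vector $\beta'$ is formed and fails the test in 2(b) is at most $\frac18$.*

*Proof.* Put $\sigma^2=n\varepsilon/56$. In this proof the subscript $j$ refers to the $j$-th short step of the round. All quantities are set to zero if that step and its draw do not take place. Let $\zeta_j=\mathbb E\|z_j\|^2$. By (14) and (15),

$$\zeta_1\le\sigma^2,\qquad\zeta_j-\zeta_{j+1}\ge\mathbb E\,G_j^2/\sigma^2\ge\zeta_j^2/\sigma^2 .$$

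Induction gives $\zeta_j\le\sigma^2/j$, and hence $\sum_{j>n}\mathbb E\,G_j^2\le\sigma^4/n$.

Let a bar denote the average over $j=n+1,\dots,2n$. The Cauchy–Schwarz inequality gives $\mathbb E\,\bar G\le\sigma^2/n$. Next write

$$n\bar r=\sum_jR_jb_j+\sum_j(r_j-R_jb_j).$$

Directions drawn in different steps are orthogonal, so the first sum has squared norm at most $n\sigma^2$. The second sum consists of martingale differences with second moments at most $\sigma^2$. Hence $\mathbb E\|\bar r\|^2\le4\sigma^2/n$.

Suppose that $\beta$ is formed. The lower bounds $Q_{LB}$ do not decrease, so $Q^*-Q_{LB}\le\bar\Delta$. By (2) and (13),

$$Q(\beta)-Q_{LB}\le\tfrac12\|\bar a+\bar r\|^2+s(\beta)+\bar\Delta\le2\bar G+\|\bar r\|^2 .$$

The residuals do not increase, so $\langle\rho,\beta\rangle\le\sigma$. By Lemma 1, the rounding adds at most $\sigma^2/n$ in expectation.

The non-negative variable $Q(\beta')-Q_{LB}$, taken as zero when $\beta'$ is not formed, therefore has mean at most $7\sigma^2/n=\varepsilon/8$. Markov's inequality finishes the proof. ∎

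*Proof of Theorem 2.* Let

$$n_0=\max\{56\sigma_0^2/\varepsilon,\ 64800\,kL^2\}=O(kL^2).$$

Consider a round with $n\ge n_0$. If it completes 2(a) with fewer than $2n$ short steps, then more than $n$ of its draws have $R>\sigma_0$. By Lemma 4, this has probability at most $\frac18$. By Lemma 5, the round therefore stops the algorithm with probability at least $\frac34$, whatever happened before.

In a round with parameter $n$ we have $|S|\le6n$ and $2/C\le n$. By Lemma 1, the round reads at most $23n$ columns. The initial $n$ is at most $2k$, so the first parameter $n_1\ge n_0$ is $O(kL^2)$. The expected total number of columns is at most

$$23n_1+23n_1\sum_{j\ge0}2^j4^{-j}=O(kL^2).$$

This proves Theorem 2 and, with Lemma 2, Theorem 1. ∎

## 5 Lower Bounds

### 5.1 Arbitrary Solvers

**Theorem 3.** *On every task, every run of a certifying solver reads at least $\operatorname{sp}_\varepsilon(\mathcal A)-3-2/C$ columns.*

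*Proof.* Let a run read the columns $S$ and return $\alpha$ and $Q_{LB}$. The matrix $H'=H_S+\rho\rho^T$ is positive semidefinite. It has the same diagonal and the same columns $S$ as $H$. The same run is therefore possible for the criterion $Q'$ with the Hessian $H'$. By (1),

$$\min_{\mathcal A}Q'\le Q'(\alpha)\le Q_{LB}+\varepsilon\le Q^*+\varepsilon .$$

The rank of $H'$ is at most $|S|+1$. Fix $H'\gamma$ at its value in a minimizer of $Q'$, and minimize $\langle c,\gamma\rangle$ over $\gamma\in\mathcal A$. This is a linear program with at most $|S|+3$ independent equations. An optimal vertex $\gamma$ minimizes $Q'$ and has at most $|S|+3$ entries strictly between the bounds. At most $2/C$ entries equal $C$.

By (4), $Q(\gamma)\le Q'(\gamma)\le Q^*+\varepsilon$. Hence $\operatorname{sp}_\varepsilon(\mathcal A)\le|S|+3+2/C$. ∎

The theorem also holds if only positive definite Hessians are admitted, as in [12]. It suffices to use $(1-\delta)H'+\delta H$ and let $\delta\to0$.

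For $C=\infty$, every sub-task is itself a task. Theorems 1 and 3 then give the following statement.

**Corollary 1.** *Consider a class of generalized MNP or NPP tasks which is closed under passing to sub-tasks. Let its tasks have at most $m$ variables and diagonal entries at most $D^2$, where $D^2\ge\varepsilon$. Let $d$ be the largest value of $\operatorname{sp}_\varepsilon(\mathcal A)$ in the class. Then every certifying solver reads at least $d-3$ columns on some task of the class. Algorithm 1 reads $O(dL^3\ln m)$ columns in expectation on each of them.*

The sub-tasks cannot be left out of the upper bound.

**Proposition 1.** *Let $\varepsilon<1/(2m)$. For every certifying solver there is an MNP task with unit diagonal and $\operatorname{sp}_\varepsilon(\mathcal A)\le2$ on which the solver reads at least $(m+1)/3$ columns in expectation.*

*Proof.* Let $c=0$. Let $H^{ij}$ be the identity matrix with the entries $(i,j)$ and $(j,i)$ replaced by $-1$. Its optimal value is zero, attained with two non-zero entries.

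For $H=I$, condition (1) forces $Q_{LB}\ge1/(2m)-\varepsilon>0$. This answer is invalid for $H^{ij}$, so every run on $I$ reads a column from each pair $\{i,j\}$. A run on $H^{ij}$ follows the run on $I$ until that happens. For a uniformly random pair, the expected position of the first such column is $(m+1)/3$. ∎

### 5.2 The Solver of Franc and Hlaváč

The MNP solver of [12] selects an index $u$ with the smallest entry of the gradient $H\alpha+c$. It moves weight to $u$, by exact line search, from the index $v$ which gives the largest improvement. Each iteration requests the columns $u$ and $v$.

**Proposition 2.** *Let $0<\varepsilon\le1/64$ and $n=\lfloor1/(64\varepsilon)\rfloor$. There is a positive definite MNP task with $m=2n+1$, diagonal entries at most $2$ and $d_\varepsilon\le3$ on which this solver, started from the best vertex, requests at least $n$ distinct columns before it reaches an $\varepsilon$-optimal solution.*

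*Proof.* Put $\eta^2=16\varepsilon$. Take the point $(0,\eta)$ with index $0$, together with $n$ copies of each of the points $(1,0)$ and $(-1,0)$. Let $H$ be their Gram matrix plus $\delta I$, where $0<\delta\le\varepsilon$, and let $c=0$. Carathéodory's theorem in the plane gives $d_\varepsilon\le3$. We have $Q^*\le\delta/4$, and the best vertex is $\alpha_0=1$.

We follow the first $n$ iterations up to errors which vanish as $\delta\to0$. The first iteration moves weight from index $0$ to one of the copies. It ends with $\alpha_0=1/(1+\eta^2)$ at the planar point $\eta\alpha_0(\pm\eta,1)$.

At any point of this form, the gradient equals $\eta^2\alpha_0$ at index $0$ and at the copies of $(\pm1,0)$. It equals $-\eta^2\alpha_0$ at the copies of $(\mp1,0)$. So $u$ is a copy of $(\mp1,0)$, and the term $\delta I$ makes it a copy of weight zero.

Put $y=2\eta^2\alpha_0$. The improvement is $y^2/(2+2\eta^2)$ for $v=0$. It is at most $y^2/8$ for a copy of $(\pm1,0)$ and at most $\delta/4$ for a copy of $(\mp1,0)$. Hence $v=0$ for small $\delta$. The step multiplies $\alpha_0$ by $(1-\eta^2)/(1+\eta^2)$ and leads to a point of the same form with the opposite sign.

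No copy ever loses weight, so each of the first $n$ iterations requests a new column. Throughout, $\alpha_0\ge1-2n\eta^2\ge\frac12$ and $Q\ge\eta^2\alpha_0^2/2\ge2\varepsilon$, up to the vanishing errors. For small $\delta$, none of these iterates is $\varepsilon$-optimal. ∎

On this task the solver of [12] reads about half of the matrix, however large its cache is. Theorem 1 bounds the expected cost of Algorithm 1 by $O(\ln^4(1/\varepsilon))$ columns.

## 6 Conclusions

For certifying solvers of the generalized MNP and NPP, the number of columns needed on a class closed under sub-tasks equals, up to logarithmic factors, the largest number of support vectors needed in that class. One solver attains this bound for all such classes at once. Its dependence on the number of support vectors is linear, while that of the earlier sampling methods is quadratic.

With a finite bound $C$, the upper bound remains valid but the lower bound loses the term $2/C$. We do not know how much of the factor $L^3\ln m$ is necessary, or whether the same access can be achieved with $O(m)$ arithmetic operations per column. The constants were not optimized, and the solver has not been evaluated experimentally.
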